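\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathsf X}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Density Nudging: From Spatial Observations to Phase-Space Recovery\\ in One-Dimensional Vlasov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a collisionless phase-space distribution in one space dimension from its spatial density. The velocities are hidden, and no dissipation removes the unobserved part of the error. We introduce a nudging term that uses only the density residual, and analyze it when the force is known or is computed from the observed density, as in the Vlasov--Poisson system. For a harmonic trap perturbed by a force that is bounded with all its spatial derivatives, the error decays uniformly exponentially in $L^2$ if and only if all orbits meet conjugate points within a uniformly bounded time. For bounded Lipschitz perturbations that leave the potential uniformly convex, we obtain an explicit rate and a converse of the velocity averaging lemma: on a long enough time window, the $L^2_t\dot H^{1/2}_x$ norm of the density is equivalent to the $L^2$ norm of the distribution. In this convex setting, smoothed data and a biased force leave only an algebraically small error floor in $H^{-1}$. For every trapped Vlasov--Poisson solution with bounded, compactly supported initial data, the error tends to zero in $H^{-1}$ from any $L^2$ initial guess. For the periodic plasma with exponentially decaying data, the same holds if the spatially averaged velocity distribution is also observed. There the density alone is not enough.
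\end{abstract}

\section{Introduction}

Plasmas, particle beams and stellar systems are described by a distribution $f(t,x,v)$ of positions and velocities. Images and probes usually record only the spatial density $\rho=\int f\dd v$. One snapshot of $\rho$ says nothing about velocities, so information on them must come from the way the density moves. Data assimilation asks whether a forecast can extract this information while it runs.

Nudging adds a feedback term, driven by the observed residual, to the forecast equation. Its usual analysis lets the feedback control the observed scales and relies on viscosity for the others~\cite{AOT}. Lyu, Yu and Schaeffer~\cite{LYS} introduced a Wasserstein-gradient version for mean-field dynamics. Their stability theorem requires nondegenerate diffusion, smoothed observations in all state variables, and an observability hypothesis on the error itself. Their Vlasov--Poisson experiments observe the whole phase space, and they leave the case of the spatial marginal open. A sequel with Schneidinger~\cite{LYSS} assimilates density, bulk velocity and temperature, and aims at the set of states that have these moments. Neither work gives a convergence theorem for the distribution in the collisionless case, where the unassimilated flow conserves the $L^2$ norm and creates ever finer filaments.

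Recovering a distribution from a moving marginal is a form of tomography. Accelerator physicists use it with both linear and nonlinear transport~\cite{McKee,Hancock}. Zeng, Waldherr, Ebenbauer and Allg\"ower~\cite{ZWEA} developed a uniqueness theory for linear dynamics under the name of ensemble observability, and Zeng~\cite{Zeng} designed sample-based observers. Kaasalainen~\cite{Kaas} studied the tomography of gravitationally bound systems. Other recent work infers the force from marginal data when the initial distribution is known~\cite{LeB,WJ}. Uniqueness, however, does not yield a convergence rate. That requires a lower bound on the observation in terms of the state, uniform in time and valid for a nonlinear, time-dependent force. The velocity averaging lemma of Golse, Lions, Perthame and Sentis~\cite{GLPS} suggests the right norm: the density is half a derivative smoother than the distribution. The question is when this estimate can be reversed.

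We answer it in Fourier variables $(k,\eta)$ dual to $(x,v)$. The density is the trace of $\hat f$ on the line $\eta=0$, and its squared $\dot H^{1/2}$ norm is the flux of $|\hat f|^2$ across that line. The slope $k/\eta$ obeys a Riccati equation. If the force is focusing, the slope blows up in finite time, so every frequency must cross the observed line. Our main tool is an exact operator form of this argument that holds for Lipschitz forces. It is a positive commutator estimate in the spirit of Mourre~\cite{Mourre}. Fourier multipliers were used to prove averaging lemmas in the forward direction by Jabin, Lin and Tadmor~\cite{JLT} and by Ars\'enio and Lerner~\cite{AL}. We are not aware of an earlier reverse inequality for general nonlinear forces.

In this paper we use the identity to analyze a density-only feedback in one space dimension, with a force that is known or determined by the observed density. The force is a harmonic term plus a bounded perturbation. If the potential has second derivative between $a>0$ and $b$, the averaging lemma can be reversed on every window longer than $\pi/\sqrt a$, and the forecast converges exponentially in $L^2$ for every positive gain and every initial guess (Theorem~\ref{thm:focus}). For uniformly smooth perturbations of a trap, uniform exponential convergence is equivalent to a conjugate-point condition on the orbits (Theorem~\ref{thm:criterion}). This is a kinetic counterpart of the geometric control theorem of Bardos, Lebeau and Rauch~\cite{BLR}. In a trap the error tends to zero in $H^{-1}$ even without this condition, and on the circle it does so once the velocity marginal is also observed (Theorem~\ref{thm:weak}). Theorem~\ref{thm:coarse} treats smoothed and noisy data in the convex case. Section~\ref{sec:examples} applies these results to large solutions of the nonlinear Vlasov--Poisson system. Our feedback is additive and differs from the particle transport of~\cite{LYS}, whose convergence from spatial data we do not decide.

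\section{Method}

Let $x\in\R$ or $x\in\T=\R/\ell\mathbb Z$, and let $v\in\R$. The reference distribution solves
\begin{equation}\label{eq:vlasov}
\partial_tf+v\,\partial_xf+E\,\partial_vf=0,\qquad E(t,x)=-\omega^2x+F(t,x),
\end{equation}
where $\omega\ge0$, and $\omega=0$ on $\T$. We call
\[
\kappa:=-\partial_xE=\omega^2-\partial_xF
\]
the curvature. The force $F$ may depend on the solution through $\rho$. Once $\rho$ is observed, $E$ is a known function of $(t,x)$, and we use this field in the forecast.

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\mathrm dx\dd v)$, and allow complex values. Set
\[
\hat g(k,\eta)=\frac1{2\pi}\iint\ee^{-ikx-i\eta v}g\dd x\dd v,\qquad
\hat\rho(k)=\frac1{2\pi}\int\ee^{-ikx}\rho\dd x,\qquad
[\rho]^2=\int|k|\,|\hat\rho(k)|^2\dd k .
\]
On $\T$, the measure $\mathrm dk$ is $2\pi/\ell$ times counting measure on $(2\pi/\ell)\mathbb Z$. Then $g\mapsto\hat g$ is unitary, $\hat f(k,0)=\hat\rho(k)$, and $[\,\cdot\,]$ is the norm of $\dot H^{1/2}$. Functions of $(k,\eta)$ act as Fourier multipliers, and $\|g\|_{H^s}^2=\ip{(1+k^2+\eta^2)^sg}{g}$.

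Given an observation $y(t,x)$, we measure the misfit of a forecast $g$ with density $\rho_g$ by $\pi[\rho_g-y]^2$. Its $L^2$ gradient is $|\partial_x|(\rho_g-y)$, which leads to the assimilated equation
\begin{equation}\label{eq:nudge}
\partial_tg+v\,\partial_xg+E\,\partial_vg=-\lambda\,|\partial_x|(\rho_g-y),\qquad\lambda>0 .
\end{equation}
The right side does not depend on $v$, so we interpret the equation in Fourier variables, where that side is $-2\pi\lambda|k|(\hat\rho_g-\hat y)\,\delta(\eta)$. Away from $\eta=0$,
\begin{equation}\label{eq:fourier}
(\partial_t+\X)\hat g=-\widehat{F\partial_vg},\qquad \X:=-k\,\partial_\eta+\omega^2\eta\,\partial_k .
\end{equation}
Let $\hat g^-(t,k)$ and $\hat g^+(t,k)$ be the values of $\hat g$ just before and just after a characteristic of $\X$ passes through $(k,0)$ at time $t$. Symmetric summation in $v$ gives $\rho_g=\frac12(g^++g^-)$. The delta function then imposes $g^+-g^-=-2\pi\lambda(\rho_g-y)$, that is,
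\begin{equation}\label{eq:jump}
g^+=\vartheta\,g^-+(1-\vartheta)\,y,\qquad\vartheta:=\frac{1-\pi\lambda}{1+\pi\lambda}.
\end{equation}

We take \eqref{eq:fourier}--\eqref{eq:jump} as the definition of \eqref{eq:nudge}. A \emph{regular solution} with input $y\in L^2_t\dot H^{1/2}$ is a function $g\in L^\infty(0,T;H^1)$ that satisfies these relations along almost every characteristic. A \emph{solution} is a limit in $C([0,T];L^2)$ of regular solutions whose inputs converge in $L^2_t\dot H^{1/2}$. We also allow $\lambda=0$, that is $\vartheta=1$, which gives back \eqref{eq:vlasov}.

\begin{remark}
For $\lambda=1/\pi$, the rule \eqref{eq:jump} overwrites each Fourier coefficient with its observed value when it crosses the line $\eta=0$. In a solver that is spectral in velocity, this is an inflow condition. Related one-way conditions at large $|\eta|$ were used by Eliasson~\cite{Eliasson}, and the multiplier $|k|$ is familiar from the closure of Hammett and Perkins~\cite{HP}. The forecast need not be nonnegative.
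\end{remark}

\section{Theoretical Analysis}

Proposition~\ref{prop:wp} constructs the forecast and gives a balance law for Fourier multipliers. Two choices of multiplier drive the analysis. Lemma~\ref{lem:riccati} uses the angle of the frequency and acts on all scales at once. Lemma~\ref{lem:low} controls bounded velocity frequencies, with constants that do not involve the curvature. The four convergence theorems follow from these estimates.

\begin{assumption}\label{ass:force}
The force $F$ is real and measurable, $|F|\le M$ for all $t\ge0$ and all $x$, and $\partial_xF$ is bounded on every finite time interval.
\end{assumption}

This assumption holds throughout.

\begin{proposition}[Well-posedness and multiplier balance]\label{prop:wp}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $\lambda>0$, $g_0\in L^2$ and $y\in L^2(0,T;\dot H^{1/2})$. Then \eqref{eq:nudge} has a unique solution. It has traces $g^\pm\in L^2_t\dot H^{1/2}$, and for $s\le t$,
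\begin{gather}
\|g_t\|^2-\|g_s\|^2=\int_s^t\big([g^+]^2-[g^-]^2\big),\label{eq:energy}\\
\|g_t\|^2+(1-|\vartheta|)\int_s^t[g^-]^2\le\|g_s\|^2+C_\lambda\int_s^t[y]^2.\label{eq:apriori}
\end{gather}
It is regular if, in addition, $g_0\in H^1$ and $y\in L^2_t\dot H^{3/2}$.
\item For solutions of \eqref{eq:vlasov}, the map $f_0\mapsto\rho$ extends continuously from $L^1\cap L^2$ to a map $L^2\to L^2(0,T;\dot H^{1/2})$. Each such $f$ solves \eqref{eq:nudge} with $y=\rho$ and $f^\pm=\rho$.
\item Let $u\in L^\infty_tH^1$ solve $(\partial_t+\X)\hat u=\hat S$ between crossings, with $S\in L^2_tL^2$ and traces $u^\pm\in L^2_t\dot H^{1/2}$. Let $m$ be real, bounded and $C^1$ on $\{\eta\ne0\}$, with $|\X m|\le C(1+k^2+\eta^2)$. Denote its limits before and after a crossing by $m^-(k)$ and $m^+(k)$. Then
\begin{equation}\label{eq:mult}
\frac{\mathrm d}{\mathrm dt}\ip{mu}{u}=\ip{(\X m)u}{u}+2\Re\ip{mu}{S}+\int|k|\big(m^+|\hat u^+|^2-m^-|\hat u^-|^2\big)\dd k .
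\end{equation}
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:wp} for the proof. With exact observations $y=\rho$, the error $e=g-f$ solves \eqref{eq:nudge} with zero input. Hence $e^+=\vartheta e^-$ and
\begin{equation}\label{eq:diss}
\|e_t\|^2+(1-\vartheta^2)\int_s^t[e^-]^2=\|e_s\|^2 .
\end{equation}
It remains to show that the error does cross the line $\eta=0$. For $\Lambda>0$ and $0<\sigma\le1$, define the multipliers
\[
A=\frac k\eta,\qquad m_\Lambda=\Lambda\arctan\frac A\Lambda,\qquad D=\frac{|A|}{\sqrt{1+A^2/\Lambda^2}},\qquad
P_\sigma=\frac1{1+\sigma^2A^2/\Lambda^2},\qquad Q_\sigma=\frac{\sigma A}\Lambda P_\sigma .
\]
All but $A$ are bounded. In particular $|m_\Lambda|\le\pi\Lambda/2$ and $D\le\Lambda$.

\begin{lemma}[Riccati identity]\label{lem:riccati}
Every solution of \eqref{eq:nudge} with $\lambda\ge0$ satisfies
\begin{equation}\label{eq:riccati}
\frac{\mathrm d}{\mathrm dt}\ip{m_\Lambda g}{g}=\cC_t(g)-\frac{\pi\Lambda}2\big([g^+]^2+[g^-]^2\big),
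\end{equation}
where
\[
\cC_t(g)=\|Dg\|^2+\int_0^1\big(\ip{\kappa P_\sigma g}{P_\sigma g}-\ip{\kappa Q_\sigma g}{Q_\sigma g}\big)\dd\sigma .
\]
If $a\le\kappa(t,\cdot)\le b$ for real numbers $a,b$, then
\begin{equation}\label{eq:Cbounds}
a\|g\|^2+\Big(1-\frac b{\Lambda^2}\Big)\|Dg\|^2\le\cC_t(g)\le b\|g\|^2+\Big(1-\frac a{\Lambda^2}\Big)\|Dg\|^2 .
\end{equation}
If $0\le\kappa(t,\cdot)\le\Lambda^2$, then $\cC_t(g)\ge\frac12\ip{\kappa g}{g}$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:riccati}. When $|\kappa|\le b$, integrating \eqref{eq:riccati} gives the trace bound
\begin{equation}\label{eq:trace}
\int_s^t\big([g^+]^2+[g^-]^2\big)\le C_b(1+t-s)\sup_{[s,t]}\|g\|^2 .
\end{equation}
On $\T$, let $\Pi$ denote the average over $x$. On $\R$, set $\Pi=0$.

\begin{lemma}[Bounded velocity frequencies]\label{lem:low}
Suppose that $x\in\R$ and $\omega>0$, or that $x\in\T$. Let $e$ solve \eqref{eq:nudge} with $\lambda\ge0$ and $y=0$, possibly with an additional term $-\lambda'\Pi e$, $\lambda'\ge0$, on the right. For all $R>0$ and $s\le t$,
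\[
\int_s^t\|\mathbf 1_{|\eta|\le R}\,\hat e\|^2\le C_R\Big(\|e_s\|^2+\int_s^t\big([e^-]^2+\|\Pi e\|^2\big)\Big),
\]
where $C_R$ depends only on $R$, $M$, and $\omega$ or $\ell$.
\end{lemma}

Its proof is in Appendix~\ref{app:low}. Our first main result needs no regularity of the force beyond a Lipschitz bound.

\begin{theorem}[Reverse averaging and $L^2$-error decay for focusing forces]\label{thm:focus}
Let $x\in\R$, and suppose that $0<a\le\kappa\le b$ on $[0,T]\times\R$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every $L^2$ solution of \eqref{eq:vlasov} satisfies
\begin{equation}\label{eq:twosided}
\Big(\frac{aT}{\pi\sqrt b}-1\Big)\|f_0\|^2\le\int_0^T[\rho]^2\dd t\le\Big(\frac{(2b-a)T}{\pi\sqrt b}+1\Big)\|f_0\|^2 .
\end{equation}
\item For every $T>\pi/\sqrt a$, there is $C=C(a,b,T)$ such that $\|f_0\|^2\le C\int_0^T[\rho]^2\dd t$. The threshold $\pi/\sqrt a$ cannot be lowered.
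\item For every $\lambda>0$ and $g_0\in L^2$, the forecast with $y=\rho$ satisfies
\begin{equation}\label{eq:decay}
\|g_t-f_t\|^2\le\ee^{1-\gamma t}\|g_0-f_0\|^2\quad(0\le t\le T),\qquad
\gamma:=\frac{4\lambda}{(1+\pi\lambda)^2}\,\frac a{\sqrt b}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\Lambda=\sqrt b$. By \eqref{eq:Cbounds}, $a\|f\|^2\le\cC_t(f)\le(2b-a)\|f\|^2$. Integrate \eqref{eq:riccati}, using $f^\pm=\rho$, $\|f_t\|=\|f_0\|$ and $|m_\Lambda|\le\pi\Lambda/2$.

(ii) Let $\theta(t)=\sin(\pi t/T)$ and $\Lambda^2\ge2b$. Multiply \eqref{eq:riccati} by $\theta^2$, integrate by parts, and use \eqref{eq:Cbounds}. This gives
\[
\pi\Lambda\int_0^T\theta^2[\rho]^2\dd t\ge\|f_0\|^2\int_0^T\big(a\theta^2-N_\Lambda\big)\dd t,\qquad
N_\Lambda(t):=\sup_{A\in\R}\Big\{2|\theta\dot\theta|\,|m_\Lambda|-\Big(1-\frac b{\Lambda^2}\Big)\theta^2D^2\Big\}.
\]
We have $|m_\Lambda|=\Lambda\arcsin(D/\Lambda)\le\min\{\frac\pi2D,\ D+D^2/\Lambda\}$. The first bound gives $N_\Lambda\le\frac{\pi^2}2\dot\theta^2$. The second gives $\limsup_{\Lambda\to\infty}N_\Lambda\le\dot\theta^2$ wherever $\theta\ne0$. By Fatou's lemma,
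\[
\liminf_{\Lambda\to\infty}\int_0^T(a\theta^2-N_\Lambda)\dd t\ge\frac T2\Big(a-\frac{\pi^2}{T^2}\Big)>0 ,
\]
so a large $\Lambda=\Lambda(a,b,T)$ proves the inequality. If $F=0$, $\omega^2=a$ and $T<\pi/\sqrt a$, an open sector of frequencies does not reach $\eta=0$ during $[0,T]$. Data with Fourier support in that sector have $\rho=0$ on $[0,T]$.

(iii) Take $\Lambda=\sqrt b$, let $e=g-f$, and define
\begin{equation}\label{eq:lyap}
V(t)=\frac{\pi\Lambda}2\,\frac{1+\vartheta^2}{1-\vartheta^2}\,\|e_t\|^2-\ip{m_\Lambda e_t}{e_t},
\qquad\text{so that}\qquad 0\le V(t)\le\frac{\pi\Lambda}{1-\vartheta^2}\|e_t\|^2 .
\end{equation}
The trace terms in \eqref{eq:diss} and \eqref{eq:riccati} cancel, and
\begin{equation}\label{eq:Vprime}
V'(t)=-\cC_t(e_t).
\end{equation}
Since $1-\vartheta^2=4\pi\lambda/(1+\pi\lambda)^2$, the upper bound in \eqref{eq:lyap} is $(a/\gamma)\|e_t\|^2$. Hence $V'\le-a\|e\|^2\le-\gamma V$. The norm $\|e_t\|$ is nonincreasing, which proves \eqref{eq:decay} for $t\le1/\gamma$. For larger $t$,
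\[
\frac a\gamma\|e_t\|^2\le a\int_{t-1/\gamma}^t\|e\|^2\le V(t-1/\gamma)\le\ee^{1-\gamma t}\,\frac a\gamma\|e_0\|^2 .\qedhere
\]
\end{proof}

The upper bound in \eqref{eq:twosided} is an averaging lemma of the classical type. The lower bound shows that the density carries the full $L^2$ norm of the distribution. Accordingly, \eqref{eq:decay} recovers filaments of every width at one rate.

Convexity of the potential is only a sufficient condition. To state the exact one, let $x(t)$ be an orbit, $\ddot x=E(t,x)$. A \emph{Jacobi field} along it is a real solution of $\ddot J+\kappa(t,x(t))J=0$. Two zeros of a nonzero Jacobi field are called conjugate points.

\begin{theorem}[Geometric criterion]\label{thm:criterion}
Let $x\in\R$, $\omega>0$ and $\lambda>0$, and suppose that $\sup_{t,x}|\partial_x^jF|<\infty$ for every $j\ge0$. The following are equivalent.
\begin{enumerate}[leftmargin=2.5em]
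\item[\textup{(G)}] There is $T_0>0$ such that every Jacobi field along every orbit vanishes somewhere in each interval $[s,s+T_0]$, $s\ge0$.
\item[\textup{(O)}] There are $T,C$ such that $\|f_s\|^2\le C\int_s^{s+T}[\rho]^2\dd t$ for all $s\ge0$ and all $L^2$ solutions of \eqref{eq:vlasov}.
\item[\textup{(E)}] There are $C,c>0$ such that, for all $s\ge0$ and $g_s,f_s\in L^2$, the forecast with $y=\rho$ satisfies $\|g_t-f_t\|\le C\ee^{-c(t-s)}\|g_s-f_s\|$ for $t\ge s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\sup|\kappa|$, and let $\Phi_{t,s}$ be the flow in the variable $z=(x,v)$. It preserves area. For bounded $|t-s|$, its derivatives of each positive order are uniformly bounded. The gradient $\zeta=(k,\eta)$ of a transported function evolves along an orbit by
\begin{equation}\label{eq:cot}
\dot k=\kappa\eta,\qquad\dot\eta=-k .
\end{equation}
This is the cotangent lift of the flow, and $\eta$ is a Jacobi field.

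\medskip\noindent\emph{Step 1: \textup{(O)} is equivalent to \textup{(E)}.}
We adapt a comparison argument from stabilization theory~\cite{Haraux,AT}. Fix $s,T$ and write $\|u\|_*^2=\int_s^{s+T}[u]^2$. Let $f$ solve \eqref{eq:vlasov} and let $e$ solve \eqref{eq:nudge} with zero input, with $e_s=f_s$. Then $w=f-e$ solves \eqref{eq:nudge} with input $\rho$ and $w_s=0$. By \eqref{eq:apriori}, $\|w^-\|_*\le C\|\rho\|_*$. Since $\rho=w^-+e^-$, this gives $\|e^-\|_*\le C\|\rho\|_*$.

Conversely, $w^+-w^-=(1-\vartheta)e^-$. By \eqref{eq:energy} and \eqref{eq:trace},
\[
\sup\|w\|^2\le\|w^+-w^-\|_*\,\|w^++w^-\|_*\le C\|e^-\|_*\sup\|w\| .
\]
A second use of \eqref{eq:trace} gives $\|w^-\|_*\le C\|e^-\|_*$, and so $\|\rho\|_*\le C\|e^-\|_*$. By \eqref{eq:diss}, the loss $\|e_s\|^2-\|e_{s+T}\|^2$ is therefore comparable to $\|\rho\|_*^2$, with constants depending only on $b,T,\lambda$. Thus (O) holds exactly when the error contracts by a fixed factor over all windows of some fixed length. This is (E).

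\medskip\noindent\emph{Step 2: \textup{(O)} implies \textup{(G)}.}
Suppose that a Jacobi field $J$ has no zero in $[s,s+T]$. Let its orbit pass through $z_0$ at time $s$. Set $\zeta_0=(-\dot J(s),J(s))$ and $f_s=\chi(z)\ee^{in\zeta_0\cdot z}$, with $0\ne\chi\in C_c^\infty$ supported near $z_0$. The solution $f_t$ has phase $n\varphi_t$, where $\varphi_t=\zeta_0\cdot\Phi_{t,s}^{-1}$. By \eqref{eq:cot}, $\partial_v\varphi_t=J(t)$ on the orbit. If the support of $\chi$ is small, $|\partial_v\varphi_t|$ is bounded below on the support of $f_t$ for $t\in[s,s+T]$. Repeated integration by parts in $v$ shows that every Sobolev norm of $\rho_t$ decays faster than any power of $n$, uniformly on this interval. Since $\|f_s\|=\|\chi\|$, (O) fails for this $T$. Hence (O) implies (G) with $T_0=T$.

\medskip\noindent\emph{Step 3: \textup{(G)} controls high frequencies.}
We use the following standard facts on the uniform symbol class $S^0_{1,0}(\R^2)$; see~\cite[Chapters~2 and~3]{Kumanogo}. Its operators form an algebra. The algebra is invariant under diffeomorphisms which, together with their inverses, have bounded derivatives of all positive orders. Modulo order $-1$, symbols multiply and transform by the cotangent lift. Finally, if a real symbol satisfies $p\ge3$ for large $|\zeta|$, G\aa rding's inequality gives
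\begin{equation}\label{eq:garding}
\Re\ip{\operatorname{Op}(p)u}{u}\ge\tfrac52\|u\|^2-C\|u\|\,\|u\|_{H^{-1}} .
\end{equation}
The constants are uniform for families that satisfy these hypotheses uniformly.

Take $\Lambda=1$ and $m=m_1$. Let $I=[s,s+3T_0]$. Let $\theta$ be a translate of a fixed $C^1$ function with values in $[0,1]$, supported in $I$ and equal to one on its middle third. By \eqref{eq:riccati},
\[
\pi\int_I\theta[\rho]^2\dd t=\int_I\big(\dot\theta\ip{mf}{f}+\theta\,\cC_t(f)\big)\dd t .
\]
We first smooth the multipliers. For small $\delta>0$, let $\Gamma_\delta=\{|\eta|\le\delta|k|\}$. Choose functions $m^\delta,c^\delta$, smooth away from the origin and homogeneous of degree zero, such that
\[
|m^\delta|\le\pi/2,\qquad m^\delta=m\ \text{ outside }\Gamma_\delta,\qquad\mathbf 1_{\Gamma_\delta}\le c^\delta\le\mathbf 1_{\Gamma_{2\delta}} .
\]
The multipliers $D^2$, $P_\sigma$ and $Q_\sigma$ are also homogeneous and smooth away from the origin, uniformly for $\sigma\in[\delta,1]$. Define
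\[
O_t=\dot\theta\,m^\delta-\pi|\dot\theta|\,c^\delta+\theta\Big(D^2+\int_\delta^1(P_\sigma\kappa P_\sigma-Q_\sigma\kappa Q_\sigma)\dd\sigma\Big).
\]
Since $P_\sigma^2+Q_\sigma^2\le1$,
\begin{equation}\label{eq:smoothed}
\pi\int_I\theta[\rho]^2\dd t\ge\int_I\ip{O_tf_t}{f_t}\dd t-3T_0b\,\delta\,\|f_s\|^2 .
\end{equation}
Cutting off each multiplier near $\zeta=0$ turns $O_t$ into an operator of class $S^0_{1,0}$. This changes its quadratic form by at most $C\|f_t\|\|f_t\|_{H^{-1}}\le C\|f_s\|\|f_s\|_{H^{-1}}$. Now $f_t=f_s\circ\Phi_{t,s}^{-1}$, so the integral on the right of \eqref{eq:smoothed} equals $\Re\ip{\operatorname{Op}(p)f_s}{f_s}$ up to an error $C_\delta\|f_s\|\|f_s\|_{H^{-1}}$. For large $|\zeta|$, $p(z,\zeta)$ is the integral of the principal symbol of $O_t$ along the lifted orbit \eqref{eq:cot} starting at $(z,\zeta)$. Because $\int_0^1(P_\sigma^2-Q_\sigma^2)\dd\sigma=(1+A^2)^{-1}$,
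\[
p\ge\int_I\Big(\dot\theta\,m+\theta\,\frac{A^2+\kappa}{1+A^2}\Big)\dd t-C\int_I\mathbf 1_{\Gamma_{2\delta}}\dd t-C\delta ,
\]
with $C$ independent of $\delta$ and $s$.

Along \eqref{eq:cot} we have $\dot A=A^2+\kappa$. Thus $m=\arctan A$ has derivative $(A^2+\kappa)/(1+A^2)$ between the zeros $t_j$ of $\eta$, and it jumps by $-\pi$ at each zero. The first integral is therefore $\pi\sum_j\theta(t_j)$, which is at least $\pi$ by (G). The angle $m$ modulo $\pi$ moves with speed at most $1+b$. Inside $\Gamma_{2\delta}$ it moves forward with speed at least $\frac12$ when $\delta$ is small. So it makes a bounded number of passages through $\Gamma_{2\delta}$, each lasting at most $8\delta$. We conclude that $p\ge\pi-C\delta$.

Fix $\delta$ so small that $p\ge3$ and $3T_0b\delta\le\frac12$. Then \eqref{eq:garding} and \eqref{eq:smoothed} give
\[
\pi\int_I[\rho]^2\dd t\ge2\|f_s\|^2-C\|f_s\|\,\|f_s\|_{H^{-1}} .
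\]
Since $\|u\|_{H^{-1}}\le\|\mathbf 1_{|\eta|\le R}\hat u\|+\|u\|/R$, there are $R$ and $C$, independent of $s$, such that
\begin{equation}\label{eq:high}
\|f_s\|^2\le C\int_s^{s+3T_0}[\rho]^2\dd t+C\|\mathbf 1_{|\eta|\le R}\hat f_s\|^2 .
\end{equation}

\medskip\noindent\emph{Step 4: \textup{(G)} implies \textup{(O)}.}
Integrate \eqref{eq:high} over $s\in[s_0,s_0+T_1]$ and apply Lemma~\ref{lem:low} with $\lambda=0$. The norm of $f$ is conserved, so
\[
T_1\|f_{s_0}\|^2\le C'\|f_{s_0}\|^2+C'\int_{s_0}^{s_0+T_1+3T_0}[\rho]^2\dd t,
\]
with $C'$ independent of $s_0$ and $T_1$. The choice $T_1=2C'$ gives (O).
\end{proof}

By Sturm's separation theorem, (G) says that every orbit has a pair of conjugate points in each window of some fixed length. The equivalence of (O) and (E) means that the feedback converges exponentially whenever any method can recover $f$ from $\rho$ with uniform Lipschitz stability in these norms.

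\begin{remark}[Higher dimensions]\label{rem:dim}
In dimension $d\ge2$, let $E$ be smooth with bounded spatial derivatives of all positive orders. Then no estimate $\|f_0\|_{H^{-j}}\le C\sup_{t\le T}\|\rho_t\|_{H^j}$ holds on $C_c^\infty$, whatever $T$ and $j$. Indeed, along a fixed orbit, the covectors whose $\eta$ component vanishes at some time form a locally Lipschitz image of $[0,T]\times\R^d$ in $\R^{2d}$. This set is null because $d+1<2d$. Step~2 applies to any covector outside it, while $\|f_0\|_{H^{-j}}\ge cn^{-j}$.
\end{remark}

When (G) fails, the forecast still converges at every fixed resolution. On $\T$ this needs one more observation, because all homogeneous equilibria of a given mass have the same density; compare~\cite[Proposition~3.1]{LYSS}. It is enough to observe $\Pi f$, the velocity distribution of the whole population.

\begin{theorem}[Convergence without a geometric condition]\label{thm:weak}
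Let $\lambda>0$, $y=\rho$ and $f_0,g_0\in L^2$. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $x\in\R$ and $\omega>0$; or
\item $x\in\T$, and $-\lambda'\Pi(g-f)$ is added to the right side of \eqref{eq:nudge}, with $\lambda'>0$.
\end{enumerate}
Then $\|g_t-f_t\|_{H^{-1}}\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
The energy identity gives
\[
\int_0^\infty\big((1-\vartheta^2)[e^-]^2+2\lambda'\|\Pi e\|^2\big)\dd t\le\|e_0\|^2,
\]
where the second term is absent in case (i). Let $\chi\in C_c^\infty(\R^2)$ take values in $[0,1]$ and equal one for $k^2+\eta^2\le R^2$. By Lemma~\ref{lem:low}, the function $U(t)=\ip{\chi e_t}{e_t}\ge0$ is integrable on $(0,\infty)$.

Apply \eqref{eq:mult} with $m=\chi$. The feedback terms are nonpositive. The other terms are bounded by $C_\chi\|e\|^2$, since $F\partial_v$ acts at fixed $\eta$ with norm at most $M|\eta|$. Hence $U(t)-U(s)\le C_\chi\|e_0\|^2(t-s)$ for $s\le t$, first for regular solutions and then for all. A nonnegative integrable function with this property tends to zero. Finally, $\|e_t\|_{H^{-1}}^2\le U(t)+R^{-2}\|e_0\|^2$, and $R$ is arbitrary.
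\end{proof}

We now turn to imperfect data. Let $K$ be a Gaussian probability density on $\R$, and let $K_h=h^{-1}K(\cdot/h)$.

\begin{theorem}[Smoothed observations and a biased force]\label{thm:coarse}
Let $x\in\R$, and let $f$ be an $L^2$ solution of \eqref{eq:vlasov} with $|\kappa|\le b$ for all time. Let $g$ solve \eqref{eq:nudge} with $\lambda>0$, with $F$ replaced by $\tilde F$, and with $y=K_h*\rho+\xi$. Suppose that, for all $t\ge0$,
\[
0<a\le\omega^2-\partial_x\tilde F\le b,\qquad|\tilde F-F|\le\Delta,\qquad\int_t^{t+1}[\xi]^2\le\varepsilon^2,
\]
where $h>0$ and $h+\Delta\le1$. There are $C,\alpha>0$, depending only on $a,b,\omega,\lambda,K$, such that
\[
\|g_t-f_t\|_{H^{-1}}\le\ee^{(1-\gamma t)/2}\|g_0-f_0\|+C(h+\Delta)^\alpha\|f_0\|+C\varepsilon\qquad(t\ge0),
\]
with $\gamma$ as in \eqref{eq:decay}.
\end{theorem}

\begin{proof}
Split an input into pieces supported on unit time intervals. Bound the response to each piece by \eqref{eq:apriori} on its own interval and by \eqref{eq:decay} afterwards. Summing a geometric series shows that every forecast with force $\tilde F$ satisfies
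\begin{equation}\label{eq:iss}
\|g_t\|\le\ee^{(1-\gamma t)/2}\|g_0\|+C\sup_{s\ge0}\Big(\int_s^{s+1}[y]^2\Big)^{1/2}.
\end{equation}
By linearity we may therefore assume that $g_0=f_0$ and $\xi=0$. By density we may also assume that $f_0\in C_c^\infty$. From \eqref{eq:iss} and \eqref{eq:trace} we get $\sup_t\|g_t-f_t\|\le C\|f_0\|$.

Let $g^{(s)}$ be the forecast restarted from $f_s$ at time $s$. By \eqref{eq:decay},
\begin{equation}\label{eq:forget}
\|g_t-g_t^{(s)}\|\le C\ee^{-\gamma(t-s)/2}\|f_0\| .
\end{equation}
The difference $u=g^{(s)}-f$ lies in $L^\infty_tH^1$ on bounded intervals and vanishes at time $s$. Its source and jump are
\[
S=-\tilde F\partial_vu-(\tilde F-F)\partial_vf,\qquad u^+=\vartheta u^-+(1-\vartheta)(K_h*\rho-\rho).
\]
Apply \eqref{eq:mult} with $m=(1+k^2+\eta^2)^{-1}$, for which $|\X m|\le(1+\omega^2)m$. Put $w=mu$, so that $u=w-\partial_x^2w-\partial_v^2w$ and $\|w\|_{H^1}=\|u\|_{H^{-1}}$. Integration by parts gives
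\[
|\Re\ip{w}{\tilde F\partial_vu}|=|\Re\ip{(\partial_x\tilde F)\partial_vw}{\partial_xw}|\le C\|u\|_{H^{-1}}^2,\qquad
|\ip{w}{(\tilde F-F)\partial_vf}|\le\Delta\|u\|_{H^{-1}}\|f_0\| .
\]
The symbol of $\rho\mapsto K_h*\rho-\rho$ is bounded by $Ch|k|$. Since $|\vartheta|<1$, the trace term in \eqref{eq:mult} is at most $Ch^2[\rho]^2$. Gronwall's inequality and \eqref{eq:trace} now yield
\begin{equation}\label{eq:short}
\|g_t^{(s)}-f_t\|_{H^{-1}}\le C(h+\Delta)\,\ee^{C_1(t-s)}\|f_0\| .
\end{equation}
Define $\tau\ge0$ by $\ee^{-(C_1+\gamma/2)\tau}=h+\Delta$. If $t\le\tau$, use \eqref{eq:short} with $s=0$. Otherwise add \eqref{eq:forget} and \eqref{eq:short} with $s=t-\tau$. In both cases the claim holds with $\alpha=\gamma/(\gamma+2C_1)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Simple linear system}

For $F=0$ and $\omega>0$, almost every characteristic crosses $\eta=0$ once per half period. Thus
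\[
e_{t+\pi/\omega}(x,v)=\vartheta\,e_t(-x,-v).
\]
With $\lambda=1/\pi$, the forecast is exact after time $\pi/\omega$. For other gains, $\|e\|^2$ decays at the rate $(\omega/\pi)\log\vartheta^{-2}$, while Theorem~\ref{thm:focus} gives $\gamma=(\omega/\pi)(1-\vartheta^2)$. The ratio tends to one as $\lambda\to0$ and as $\lambda\to\infty$. The slowdown at large gain in \eqref{eq:decay} is therefore real.

\subsection{Smooth interactions and double wells}

Let $\omega>0$ and $F=F_0+F_1*\rho$, where $F_0$ and $F_1$ are bounded with all their derivatives. Every nonlinear solution with $f_0\in L^1\cap L^2$ then generates a force covered by Theorem~\ref{thm:criterion}, however filamented it becomes. Suppose, as at the top of a symmetric double well, that $E(t,0)=0$ and $\kappa(t,0)\le0$ for all $t$. Along the resting orbit, the Jacobi field with $J(0)=1$ and $\dot J(0)=0$ never vanishes. No uniform exponential rate holds in $L^2$, but Theorem~\ref{thm:weak} still gives convergence in $H^{-1}$.

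\subsection{Vlasov--Poisson equation}

On the line, take $F=\pm\frac12\operatorname{sgn}*\rho$. The upper sign describes a plasma or a beam, and the lower sign a gravitating slab. The curvature is $\kappa=\omega^2\mp\rho$. On $\T$, take the plasma field of~\cite{LYS}: $\rho$ has mean one, $\partial_xF=\rho-1$, and $F$ has mean zero.

\begin{corollary}[Nonlinear Vlasov--Poisson]\label{cor:vp}
Let $f\ge0$ be a global solution transported by its characteristics. On $\R$, assume that $f_0$ is bounded and compactly supported with unit mass. On $\T$, assume that $f_0\le C\ee^{-|v|}$. Let $g$ be the forecast with $y=\rho$, any $\lambda>0$ and any $g_0\in L^2$, and let $e=g-f$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item On $\R$ with $\omega>0$, for either sign, $\|e_t\|_{H^{-1}}\to0$.
\item In the gravitational case with $\omega>0$, $\|e_t\|\le C\ee^{-c\sqrt t}\|e_0\|$. The decay is exponential if $\sup_{t,x}\rho<\infty$.
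\item In the plasma case on $\R$, $\|e_t\|$ decays exponentially if $\sup_{t,x}\rho<\omega^2$.
\item In the gravitational case with $\omega=0$, for $T\ge1$,
\[
\frac1T\int_0^T\!\!\iint\rho(t,x)\,|e(t,x,v)|^2\dd x\dd v\dd t\le\frac C{\sqrt T}\,\|e_0\|^2 .
\]
\item On $\T$, with the additional feedback of Theorem~\ref{thm:weak}\textup{(ii)}, $\|e_t\|_{H^{-1}}\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\R$ we have $|F|\le\frac12$, so $(v^2+\omega^2x^2)^{1/2}$ grows along orbits at rate at most $\frac12$. On $\T$ we have $|F|\le\ell$, so $f_t\le C\min\{1,\ee^{\ell t-|v|}\}$. In both cases $B_T:=\sup_{t\le T}\|\rho_t\|_\infty\le C(1+T)$, and Assumption~\ref{ass:force} holds.

Theorem~\ref{thm:weak} gives (a) and (e). For (b), apply \eqref{eq:decay} on $[0,t]$ with $a=\omega^2$ and $b=\omega^2+B_t$. For (c), take $a=\omega^2-\sup\rho$ and $b=\omega^2$. In case (d), $\kappa=\rho$. The relations \eqref{eq:lyap} and \eqref{eq:Vprime} hold for every $\Lambda$, and we take $\Lambda^2=B_T$. The last assertion of Lemma~\ref{lem:riccati} gives
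\[
\frac12\int_0^T\ip{\rho e}{e}\dd t\le V(0)\le\frac{\pi\sqrt{B_T}}{1-\vartheta^2}\|e_0\|^2 .\qedhere
\]
\end{proof}

No closeness to an equilibrium is required, and the conditions for exponential decay involve only the observed density. Under either of those conditions, Theorem~\ref{thm:coarse} applies for small $h$ with $\tilde F=K_h*F$ and $\Delta\le Ch$. That forecast uses nothing but $K_h*\rho$.

Part (e) covers the Landau damping and two-stream initial data of~\cite{LYS}. Convergence in $H^{-1}$ implies $L^2$ convergence after any fixed Gaussian smoothing in $(x,v)$. The smoothed phase-space density that those experiments take as input is thus recovered asymptotically from the two marginals.

\subsection{Schr\"odinger dynamics}

The quantum version of our question asks for a wave function given the modulus of its evolution; see Jaming~\cite{Jaming} and Pineau, Ramos and Taylor~\cite{PRT}. For the convex potentials considered here, the Riccati identity gives a Lipschitz estimate in finite time.

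\begin{corollary}[Stable phase retrieval]
Let $-\partial_x\mathcal V=E$ satisfy the hypotheses of Theorem~\ref{thm:focus}, with $T>\pi/\sqrt a$. Let $\psi_1,\psi_2\in C([0,T];L^2(\R))$ be normalized solutions of $i\hbar\,\partial_t\psi=-\frac{\hbar^2}2\partial_x^2\psi+\mathcal V\psi$ such that $x\psi_j,\partial_x\psi_j\in L^\infty_tL^2_x$. Then
\[
\min_{|c|=1}\|\psi_1(0)-c\,\psi_2(0)\|_{L^2}^2\le C(a,b,T)\,\hbar\int_0^T\big[\,|\psi_1|^2-|\psi_2|^2\,\big]^2\dd t .
\]
\end{corollary}

\begin{proof}
Define the Wigner functions by $\int\ee^{-i\eta v}f_j\dd v=\psi_j(x-\hbar\eta/2)\,\overline{\psi_j(x+\hbar\eta/2)}$, and let $f=f_1-f_2$. Then $f\in L^\infty_tH^1$, and $\hat f$ is continuous with trace $|\psi_1|^2-|\psi_2|^2$. Differentiation shows that $\hat f$ solves \eqref{eq:fourier} without jumps, with $F$ replaced at each $\eta$ by $\int_{-1/2}^{1/2}F(t,x+r\hbar\eta)\dd r$. The corresponding curvature is an average of $\kappa$, so it lies in $[a,b]$. Appendix~\ref{app:riccati} treats the force at fixed $\eta$. Hence Lemma~\ref{lem:riccati}, the conservation of $\|f\|$ and Theorem~\ref{thm:focus}(ii) hold unchanged. Finally,
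\[
2\pi\hbar\|f\|^2=2\big(1-|\ip{\psi_1}{\psi_2}|^2\big)\ge2\big(1-|\ip{\psi_1}{\psi_2}|\big)=\min_{|c|=1}\|\psi_1-c\psi_2\|_{L^2}^2 .\qedhere
\]
\end{proof}

\section{Conclusion}

In a one-dimensional harmonic trap, the spatial density is enough to synchronize a collisionless forecast in $H^{-1}$. For uniformly smooth forces, conjugate points decide whether the convergence is also uniformly exponential in $L^2$. For Lipschitz forces with a uniformly convex potential, the rate is explicit and the velocity averaging lemma becomes an equivalence of norms. Focusing plays the role that viscosity has in other nudging results: it carries the hidden part of the error to frequencies where it can be removed.

The feedback studied here preserves neither positivity nor a particle representation, and we have not analyzed its discretization. Whether a transport feedback such as that of~\cite{LYS} converges from spatial data remains open. The exponent in Theorem~\ref{thm:coarse} is not optimized. In higher dimensions, Remark~\ref{rem:dim} shows that Sobolev stability on a finite window requires more observations or a restricted class of states.

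\appendix

\section{Proof of Proposition~\ref{prop:wp}}\label{app:wp}

\begin{proof}
\emph{Prescribed source.} The flow of $\X$ is linear and preserves $\mathrm dk\dd\eta$. During $[0,T]$, almost every characteristic meets $\eta=0$ only transversally, and at most $1+\omega T/\pi$ times $t_j$. The normal speed there is $|k|$. Hence, for $\Psi\ge0$,
\begin{equation}\label{eq:flux}
\iint\sum_j\Psi\big(t_j,k(t_j)\big)\dd k_0\dd\eta_0=\int_0^T\!\!\int|k|\,\Psi(t,k)\dd k\dd t,
\end{equation}
where $(k_0,\eta_0)$ is the starting point. Given $S\in L^1_tL^2$, solve $(\partial_t+\X)\hat g=\hat S$ along each characteristic, with the jumps \eqref{eq:jump}. By \eqref{eq:flux} and Minkowski's inequality, this defines $g\in C([0,T];L^2)$ with
\begin{equation}\label{eq:step0}
\sup_t\|g_t\|^2+\int_0^T[g^\pm]^2\le C_T\Big(\|g_0\|^2+\|S\|_{L^1_tL^2}^2+\int_0^T[y]^2\Big).
\end{equation}
The same bound holds with the weight $1+k^2+\eta^2$ in every norm, because this weight changes by a bounded factor along characteristics.

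To obtain \eqref{eq:mult}, apply the fundamental theorem of calculus to $m|\hat u|^2$ on each characteristic, integrate over starting points, and evaluate the jumps by \eqref{eq:flux}. This proves (c). The computation also applies to $m=1+k^2+\eta^2$ when the data and the source have finite weighted norms.

\medskip\noindent\emph{Regular solutions.} For $\lambda>0$, convexity of the square and \eqref{eq:jump} give
\begin{equation}\label{eq:pointwise}
|\hat g^+|^2\le|\vartheta|\,|\hat g^-|^2+C_\lambda|\hat y|^2,\qquad C_\lambda=\frac{(1-\vartheta)^2}{1-|\vartheta|}.
\end{equation}
Let $g_0\in H^1$ and $y\in L^2_t(\dot H^{1/2}\cap\dot H^{3/2})$. The operator $B_n=\mathbf 1_{|\eta|\le n}F\partial_v$ is bounded on $L^2$ and on $H^1$. Picard iteration in the weighted form of \eqref{eq:step0} gives a solution $g^n$ with source $-B_ng^n$. The operator $B_n$ is skew-adjoint and commutes with $\partial_v$, and $[\partial_x,B_n]=\mathbf 1_{|\eta|\le n}(\partial_xF)\partial_v$. For $m=1+k^2+\eta^2$ we thus have
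\[
|2\Re\ip{mg^n}{B_ng^n}|\le\|\partial_xF\|_\infty\|g^n\|_{H^1}^2,\qquad|\X m|\le(1+\omega^2)m .
\]
By \eqref{eq:mult}, \eqref{eq:pointwise} and Gronwall's inequality, $g^n$ is bounded in $L^\infty_tH^1$. Along a subsequence it converges weakly-$*$ to some $g$, and $B_ng^n\rightharpoonup F\partial_vg$ in $L^2_tL^2$. The solution map of \eqref{eq:step0} is bounded and linear, hence weakly continuous. So $g$ is a regular solution.

For any regular solution, \eqref{eq:mult} with $m=1$ gives \eqref{eq:energy}, and \eqref{eq:pointwise} then gives \eqref{eq:apriori}. Applied to differences, \eqref{eq:apriori} yields uniqueness. It also extends the solution and its traces by density to all the data in (a). The construction is the same with the term $-\lambda'\Pi(g-f)$ added, since $\Pi$ is a bounded nonnegative Fourier multiplier and $\Pi f$ is a prescribed source.

\medskip\noindent\emph{The reference solution.} If $f_0\in C_c^\infty$, the transported function $f$ is Lipschitz and compactly supported on $[0,T]$. Its Fourier transform is continuous and solves \eqref{eq:fourier}. It is therefore a regular solution with $f^\pm=\rho$, and it satisfies \eqref{eq:jump} with $y=\rho$ for every $\lambda\ge0$. Appendix~\ref{app:riccati} proves \eqref{eq:riccati}, and hence \eqref{eq:trace}, for regular solutions using only (c). So $\int_0^T[\rho]^2\le C\|f_0\|^2$, and (b) follows by density. For $f_0\in L^1\cap L^2$, approximation in both norms identifies the extension with $\int f\dd v$.
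\end{proof}

\section{Proof of Lemma~\ref{lem:riccati}}\label{app:riccati}

\begin{proof}
It suffices to treat regular solutions, since every term of the integrated identity is continuous in $g\in C_tL^2$ and $g^\pm\in L^2_t\dot H^{1/2}$. We apply \eqref{eq:mult} with $m=m_\Lambda$ and $S=-Bg$, where $B=F\partial_v$. We use the elementary identities
\begin{equation}\label{eq:elem}
m_\Lambda=\int_0^1\frac\Lambda\sigma Q_\sigma\dd\sigma,\qquad
\int_0^1(P_\sigma^2-Q_\sigma^2)\dd\sigma=\frac1{1+A^2/\Lambda^2}=1-\frac{D^2}{\Lambda^2},
\end{equation}
and the bound
\begin{equation}\label{eq:elem2}
Q_\sigma^2+(1-P_\sigma)^2=1-P_\sigma\le D^2/\Lambda^2 .
\end{equation}

\emph{Trace terms.} Since $\dot\eta=-k$, the slope $A$ tends to $+\infty$ just before a crossing and to $-\infty$ just after it. Hence $m^-=\pi\Lambda/2$ and $m^+=-\pi\Lambda/2$, which gives the last term of \eqref{eq:riccati}.

\emph{Linear transport.} From $\X A=A^2+\omega^2$ and \eqref{eq:elem},
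\begin{equation}\label{eq:Xm}
\X m_\Lambda=D^2+\omega^2\int_0^1(P_\sigma^2-Q_\sigma^2)\dd\sigma .
\end{equation}

\emph{Force.} Take the Fourier transform in $v$ only and fix $\eta\ne0$. On $L^2_x$, the operator $B=i\eta F$ is bounded and skew-adjoint, and $A=-i\eta^{-1}\partial_x$ is self-adjoint with domain $H^1_x$. The operator $B$ preserves this domain, and
\[
[B,A]=Z:=-\partial_xF .
\]
Let $\tau=\sigma/\Lambda$ and $G=(1+i\tau A)^{-1}=P_\sigma-iQ_\sigma$. The resolvent identity gives
\[
[B,G]=-i\tau\,GZG,\qquad[B,G^*]=i\tau\,G^*ZG^* .
\]
Since $Q_\sigma=(G^*-G)/(2i)$,
\[
\frac1\tau[B,Q_\sigma]=\frac12\big(G^*ZG^*+GZG\big)=P_\sigma ZP_\sigma-Q_\sigma ZQ_\sigma .
\]
Moreover $-2\Re\ip{Q_\sigma g}{Bg}=\ip{[B,Q_\sigma]g}{g}$. Integrate over $\eta$ and over $\sigma\in[\delta,1]$, and let $\delta\to0$. The truncated integrals for $m_\Lambda$ in \eqref{eq:elem} converge pointwise and are bounded by $\pi\Lambda/2$. Also $Bg\in L^2$. Dominated convergence therefore gives
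\[
-2\Re\ip{m_\Lambda g}{Bg}=\int_0^1\big(\ip{ZP_\sigma g}{P_\sigma g}-\ip{ZQ_\sigma g}{Q_\sigma g}\big)\dd\sigma .
\]
Adding \eqref{eq:Xm} and using $\kappa=\omega^2+Z$ proves \eqref{eq:riccati}.

\emph{Bounds.} Write $\kappa=a+(\kappa-a)$, where $0\le\kappa-a\le b-a$. By \eqref{eq:elem}, the constant part contributes $a\|g\|^2-a\Lambda^{-2}\|Dg\|^2$ to the integral in $\cC_t$. By \eqref{eq:elem2}, the remainder contributes at least $-(b-a)\Lambda^{-2}\|Dg\|^2$. This is the lower bound in \eqref{eq:Cbounds}. Writing $\kappa=b-(b-\kappa)$ gives the upper bound in the same way. Finally, if $0\le\kappa\le\Lambda^2$, then
\[
\ip{\kappa P_\sigma g}{P_\sigma g}\ge\tfrac12\ip{\kappa g}{g}-\Lambda^2\|(1-P_\sigma)g\|^2,\qquad
\ip{\kappa Q_\sigma g}{Q_\sigma g}\le\Lambda^2\|Q_\sigma g\|^2 .
\]
Together with \eqref{eq:elem2}, these give $\cC_t(g)\ge\frac12\ip{\kappa g}{g}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

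\begin{proof}
We may again assume that $e$ is regular. Set $\delta=\min\{1,\omega^2/(2\pi M+1)\}$ on $\R$, and $\delta=\min\{1,2\pi/\ell\}$ on $\T$. With $L=4(M+1)/\delta$, define
\[
r(\eta)=\frac{\delta\eta}{1+|\eta|},\qquad W(\eta)=\ee^{-L(|\eta|+\eta^2/2)},\qquad m(k,\eta)=W(\eta)\arctan\frac k{r(\eta)} .
\]
Then $r'=\delta(1+|\eta|)^{-2}$ and $|m|\le\frac\pi2W$. For $\eta\ne0$,
\[
\X m=W\Big(L(1+|\eta|)\,|k|\arctan\Big|\frac kr\Big|+\frac{k^2r'+\omega^2\eta r}{k^2+r^2}\Big).
\]
Both terms in the parentheses are nonnegative, and $\X m\le C(1+|k|)$.

If $|k|\ge|r|$, the first term is at least $\frac\pi4L\delta|\eta|\ge\pi M|\eta|$, and the second is at least $r'/2$. If $|k|<|r|$ and $x\in\R$, the second term is at least
\[
\frac{\omega^2\eta}{2r}=\frac{\omega^2(1+|\eta|)}{2\delta}\ge\pi M|\eta|+\frac{r'}2 .
\]
On $\T$, the inequality $|k|<|r|$ forces $k=0$. In all cases,
\[
\ip{(\X m)e}{e}\ge\iint W\Big(\pi M|\eta|+\frac{r'}2\Big)|\hat e|^2\dd k\dd\eta-C\|\Pi e\|^2 .
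\]
At fixed $\eta$, the operators $m$ and $F\partial_v$ have norms at most $\frac\pi2W$ and $M|\eta|$. Therefore
\[
|2\Re\ip{me}{F\partial_ve}|\le\pi M\iint|\eta|\,W|\hat e|^2\dd k\dd\eta .
\]
The term $-\lambda'\Pi e$ contributes nothing to \eqref{eq:mult}, because $m(0,\eta)=0$. Since $|m|\le\pi/2$, $[e^+]\le[e^-]$ and $\|e_t\|\le\|e_s\|$, integrating \eqref{eq:mult} gives
\[
\frac12\int_s^t\!\!\iint Wr'\,|\hat e|^2\dd k\dd\eta\le\pi\|e_s\|^2+\int_s^t\big(\pi[e^-]^2+C\|\Pi e\|^2\big).
\]
The weight $Wr'$ is bounded below on $\{|\eta|\le R\}$, and the lemma follows.
\end{proof}

\end{document}
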